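# A Bit Complexity Analysis of Linear Speedup with Shared and Partitioned Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known convergence bounds for SGD with sparse and quantized communication are slightly better when every node holds the whole training set than when the set is partitioned. We ask how large this difference is for the best possible algorithms. For smooth non-convex objectives in high dimension, accessed through per-sample gradients, we determine the total number of point-to-point bits needed to find an approximate stationary point in a given time. The characterization is tight up to logarithmic factors in bits and time. It depends on the modulus of continuity of the gradient noise, and partitioning adds an explicit term. The lower bounds cover arbitrary protocols, including those that send sample indices and recompute gradients.

For $\nu$-Hölder noise, target gradient norm $\epsilon$ and $n=\epsilon^{-\kappa}$ nodes with $0<\kappa\le1$, sharing the data reduces the cost of linear speedup by a polynomial factor if and only if $\nu>1/2+\kappa/4$. For smooth per-sample losses in dimension $N$, with $K$ gradient evaluations per node and $n\lesssim K\lesssim n^3$, reaching squared gradient norm $1/\sqrt{nK}$ costs on average $\tilde\Theta(N)$ bits per node over the entire run on shared data. On partitioned data it costs $\tilde\Theta(N\sqrt K)$.

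## 1 Introduction

Data-parallel training aims at a linear speedup: $n$ nodes should finish $n$ times sooner than one. The price is the traffic between the nodes. Jiang and Agrawal [1] showed that much of this traffic can be removed without losing the convergence rate of mini-batch SGD, by averaging parameters sparsely, by quantizing gradients, or by combining the two.

Their analysis distinguishes *shared* training data, which every node can access, from *partitioned* data. Partitioned data calls for a finer quantizer. As a result, their method PQASGD with period $p$ saves a factor $p$ in the first case and a factor $p/\log p$ in the second.

These are upper bounds for one method, and they leave the value of sharing open. It could be zero, since a better algorithm might remove the logarithm. It could also be very large. A node with the whole training set can work alone for long periods, and it can describe a gradient by naming the sample that produced it.

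We settle this question, up to logarithmic factors and in high dimension, for the problem

$$\min_{x\in\mathbb R^N} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\tag{1}$$

where the $f_i$ are smooth and possibly non-convex. The goal is a point with $\|\nabla f\|\le\epsilon$.

**Contributions** The answer is governed by $\omega(r)$, a bound on the root mean square change in a sample's gradient noise when the model moves a distance $r$. For every modulus $\omega$ we prove lower bounds on time and on total point-to-point bits, for shared data (Theorem 1) and for partitioned data (Theorem 2). The losses are accessed through a gradient oracle, and neither queries nor messages are restricted. We then give an algorithm that matches both bounds up to logarithmic factors (Theorem 3).

The table shows the result for $\omega(r)\propto r^\nu$ at linear speedup over the *optimal* sequential method. It assumes $\log^3(1/\epsilon)\le n\le1/\epsilon$ and $N\gtrsim\epsilon^{-2}\log(1/\epsilon)$, and it omits logarithmic factors.

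| Noise | Gradients per node | Total bits$/N$, shared | Total bits$/N$, partitioned |
|---|---|---|---|
| $0\le\nu\le\frac12$ | $\epsilon^{2\nu-4}/n$ | $n\epsilon^{-2}$ | $n\epsilon^{-2}$ |
| $\frac12<\nu<1$ | $\epsilon^{-3}/n$ | $\min\{n^{1/(2\nu-1)}\epsilon^{-1},\ n\epsilon^{2\nu-3}\}$ | shared cost $+\sqrt n\,\epsilon^{-2}$ |
| $\nu=1$ | $\epsilon^{-3}/n$ | $n\epsilon^{-1}$ | $\sqrt n\,\epsilon^{-2}$ |

Under a variance bound alone ($\nu=0$), sharing saves at most logarithmic factors in the worst case. For smooth per-sample losses ($\nu=1$), it saves a factor $1/(\epsilon\sqrt n)$. All exponents between $1/2$ and $1$ need the same amount of computation, but they need very different amounts of communication.

## 2 Related Work

**Compression** QSGD [2] and the methods of [1] quantize gradients or accumulated updates. Compressing gradient differences removes the sensitivity of quantization to heterogeneous data [3, 4]. MARINA [5] and DASHA [6] add variance reduction. With exact local gradients they upload about $\sqrt n\,N\epsilon^{-2}$ coordinates in total, so the upper bound for our partitioning term is essentially known. Begunov and Tyurin [7] study compression in both directions.

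**Variance Reduction** SPIDER [8] uses $\mathcal O(\epsilon^{-3})$ gradients when the losses are smooth. Our estimator follows nested variance reduction [9] and its binary-tree form [10], and our normalized steps follow [8]. Letting one node run the inner loop is an idea from [11, 12, 13]. The closest upper bound is that of Patel et al. [13]. For identically distributed data and $K$ gradients per node, it gives about $\epsilon^{-4}/K$ rounds, in each of which all nodes transmit. We assign each level of the estimator to a group of a different size. This reduces the total volume by a factor of $n$, up to logarithms, and works for every $\omega$.

**Lower Bounds** Carmon et al. [14] introduced chain constructions with hidden directions and soft projections for finding stationary points, and we use both devices. Arjevani et al. [15] proved the sample bounds $\epsilon^{-4}$ and $\epsilon^{-3}$ for $\nu=0$ and $\nu=1$. Their instance rests on rare informative samples, so it becomes easy once a node can announce the index of such a sample.

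Huang et al. [16] and Tyurin [17] prove communication bounds for zero-respecting algorithms with prescribed kinds of compressors. The closest of these is [17], which gives about $N\epsilon^{-2}$ coordinates per node for $\nu=0$ and random sparsifiers. Information-theoretic bit bounds are known for convex problems and mean estimation [18, 19, 20], but they do not capture the long sequence of stages in a non-convex problem. Our treatment of incoming messages uses the direct product and help-bit argument of Nisan, Rudich and Saks [21].

## 3 Analysis of Shared and Partitioned Data

### 3.1 Notation and Assumptions

A *protocol* runs for $K$ steps. In each step, node $i$ may choose any point $x$ and any sample index $\xi$ of its data, and it obtains $\nabla F_i(x;\xi)$. The distributions $\mathcal D_i$ on indices are known, and the losses are accessible only in this way. The data are *shared* if all $F_i$ and all $\mathcal D_i$ coincide. They are *partitioned* if these may differ.

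After each step the nodes may exchange bits in any interactive pattern. Each bit has one recipient, so a broadcast is charged once per recipient. A node acts on its own oracle answers, a common random string, and the ordered list of bits it has received. The sender and step number of each bit come free. Computation and memory are unlimited.

A protocol *solves* a class of problems with $K$ steps and $B$ bits if the following holds on every instance with probability at least $2/3$: at most $B$ bits are sent in total, and node 1 outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$. The accuracy parameter of [1] corresponds to our $\epsilon^2$.

**Assumptions** Write $\zeta_i(x;\xi)=\nabla F_i(x;\xi)-\nabla f_i(x)$.

- Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
- The noise is centered and has bounded variance:
$$\mathbb E\,\zeta_i(x;\xi)=0,\qquad\mathbb E\|\zeta_i(x;\xi)\|^2\le\sigma^2.\tag{2}$$
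- The nodes differ by a bounded amount, with $\varsigma=0$ for shared data:
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2.\tag{3}$$
- The noise has modulus $\omega$ up to a distance $\rho$:
$$\mathbb E\|\zeta_i(x;\xi)-\zeta_i(x';\xi)\|^2\le\omega(\|x-x'\|)^2\qquad\text{for }0<\|x-x'\|\le\rho.\tag{4}$$

A *modulus* is any positive nondecreasing function on $(0,\rho]$ such that $\omega(r)/r$ is nonincreasing and $\omega(\rho)=\sigma$.

The first three assumptions are those of [1]. The choice $\omega\equiv\sigma$ recovers that class, up to a factor of 2 in $\sigma$. Smooth per-sample losses give $\omega(r)\propto r$. Kinks lead to $\omega(r)\propto\sqrt r$. For example, take the loss $\max(0,\langle x,z\rangle-b)$, where $\|z\|\le1$ and $b$ has conditional density at most 1. Its mean is 1-smooth, and its gradients at $x$ and $x'$ differ with probability at most $\|x-x'\|$.

**Notation**

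- $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c$ and $C$ denote small and large absolute constants.
- $T=L\Delta/\epsilon^2$ is the iteration count of exact gradient descent.
- For a scale $r\in[\epsilon/L,\rho]$,
$$J(r)=\frac{\Delta}{\epsilon r},\qquad M(r)=\frac{\omega(r)^2}{\epsilon^2},\qquad W(r)=J(r)M(r),\qquad W^*=\sup_rW(r).$$
- With $\sup\emptyset=0$,
$$V(K)=\sup\Big\{J(r)\,\frac{W(r)}K:\ r\in[\epsilon/L,\rho],\ W(r)\ge K\Big\},\qquad U=T\min\Big\{\sqrt n,\frac\varsigma\epsilon\Big\}.\tag{5}$$

Throughout we assume $T\ge C$, $\epsilon/L\le\rho\le\Delta/\epsilon$ and $\varsigma\le L\rho$. The first two conditions hold for small $\epsilon$. The third can be arranged by enlarging $\rho$ and extending $\omega$ by the constant $\sigma$.

### 3.2 Shared Data

The quantity $V$ has a simple interpretation. A descent path of length $\Delta/\epsilon$ has $J(r)$ stages of length $r$. Following the gradient across one stage takes $M(r)$ samples, so the work at scale $r$ is $W(r)$. If $W(r)<K$, one node can do this work. Otherwise about $W(r)/K$ nodes must take part in every stage, and each must be told where the stage is. The next theorem shows that no protocol avoids this cost.

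**Theorem 1.** *Under the assumptions in §3.1, let $N\ge CT\log(nKT)$. If a protocol solves the shared-data class with $K$ steps and $B$ bits, then*

$$K\ge c\Big(T+\frac{W^*}n\Big)\qquad\text{and}\qquad B\ge\frac{c\,N\,V(CK)}{\log(nKT)}.\tag{6}$$

*This holds even for finite training sets in which the bounds in (2) and (4) hold for every individual sample.*

In the hard instance, each stage hides two random vectors of dimension about $N/3$, which we call keys. Every sample carries only a faint copy of each key. A query sees a copy of the second key only if the query point has constant correlation with the first. A node that helps to estimate the second key must therefore spend a long time learning the first key, or else receive nearly $N$ bits.

### 3.3 Partitioned Data

On partitioned data, additional time no longer lets a node learn a key alone, because the copies it needs may be stored elsewhere.

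**Theorem 2.** *Under the assumptions in §3.1, let $N\ge CT\log(nKT)$, $n\ge C$ and $\varsigma\ge C\epsilon$. If a protocol solves the partitioned-data class with $K$ steps and $B$ bits, then $K\ge c(T+W^*/n)$ and*

$$B\ge\frac{c\,N\,\big(V(CK)+U\big)}{\log(nKT)}.\tag{7}$$

## 4 Multilevel Quantized SGD (MQSGD)

Let $Q_\delta$ round to the nearest point of $(\delta/\sqrt N)\mathbb Z^N$, so that $\|Q_\delta(v)-v\|\le\delta/2$.

---

**Algorithm 1** MQSGD, coordinated by node 1

---

**Require:** $x_0=0$, step length $\gamma$, iteration count $I$, top level $h$, group sizes $n_l$, batch sizes $m_l$, precision $\delta$

1. **for** $t=0,1,\dots,I-1$ **do**
2. &emsp;Let $l$ be the largest integer $l\le h$ such that $2^l$ divides $t$.
3. &emsp;Choose a group of $n_l$ nodes. Use $\{1,\dots,n_l\}$ for shared data and a uniformly random subset for partitioned data.
4. &emsp;Send $l$ and $x_t$ to the group. If $l<h$, also send $x_{t-2^l}$.
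5. &emsp;Each member $i$ draws $m_l$ independent samples. It averages $\nabla F_i(x_t;\xi)$ if $l=h$, and $\nabla F_i(x_t;\xi)-\nabla F_i(x_{t-2^l};\xi)$ otherwise. It returns $Q_\delta$ of this average.
6. &emsp;Let $G_t$ be the mean of the returned vectors. Set $g_t=G_t$ if $l=h$, and $g_t=g_{t-2^l}+G_t$ otherwise.
7. &emsp;Set $x_{t+1}=x_t-Q_{\gamma/2}(\gamma g_t/\|g_t\|)$, using any unit vector if $g_t=0$.
8. **end for**
9. Output $x_t$ for a uniformly random $t<I$.

---

Level $l$ tracks the gradient over distances up to $r_l=2^l\epsilon/L$. On shared data, a level with $n_l=1$ involves no communication. We take

$$h=\Big\lfloor\log_2\frac{L\rho}\epsilon\Big\rfloor,\qquad\gamma=\frac\epsilon{16L},\qquad I=\lceil256T\rceil,\qquad\delta=\frac\epsilon{32(h+1)}.$$

The error and the time are divided among the levels with weights $\alpha_l$, which sum to 1:

$$\overline W=\Big(\sum_{l=0}^h\sqrt{W(r_l)}\Big)^2,\qquad\alpha_l=\frac1{2(h+1)}+\frac12\sqrt{W(r_l)/\overline W}.$$

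For a large absolute constant $C_1$, the group and batch sizes are

$$n_l=\min\bigg\{n,\ \Big\lceil\frac{C_1W(r_l)}{\alpha_l^2K}+\frac{2^{15}\min\{Lr_l,\varsigma\}^2}{\alpha_l\epsilon^2}\Big\rceil\bigg\},\qquad m_l=\Big\lceil\frac{2^{15}M(r_l)}{\alpha_ln_l}\Big\rceil.\tag{8}$$

**Convergence Rate and Communication Cost**

**Theorem 3.** *Under the assumptions in §3.1, let the data be shared (so $U=0$), or partitioned with $\varsigma\ge\epsilon$. Put $\Lambda=\log(T+\sigma/\epsilon)$. There is an absolute constant $C_0$ such that, in every dimension and for every*

$$K\ge C_0\big(T+\overline W/n\big),\tag{9}$$

*Algorithm 1 solves the class with $K$ steps and*

$$B\le CN\Lambda^3\Big(V\big(K/(C\Lambda^2)\big)+U\Big)\tag{10}$$

*bits.*

**Linear Speedup** We always have $\overline W\le(h+1)^2W^*$. If $W(r_l)$ grows or decays geometrically in $l$, then $\overline W=\mathcal O(W^*)$. So (9) matches the time bound in (6) up to logarithmic factors, and up to a constant in the geometric case. The bound (10) matches (6) and (7) up to logarithmic factors in $B$ and $K$.

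## 5 Comparison of Shared and Partitioned Data

Fix $L,\Delta,\sigma,\rho$ and $\nu\in[0,1]$, and let $\omega(r)=\sigma(r/\rho)^\nu$. For partitioned data, also fix $\varsigma\in(0,L\rho]$. Let $B_{\rm sh}$ and $B_{\rm part}$ be the least numbers of bits with which the two classes can be solved in $K$ steps.

In this section $\epsilon\to0$ and $N\ge CT\log(nKT)$. Constants may depend on the fixed parameters, and $\tilde\Theta$ hides powers of $\log(1/\epsilon)$.

**Corollary 1.** *Let $\log^3(1/\epsilon)\le n\le1/\epsilon$ and $K=\lceil C_0(T+\overline W/n)\rceil$. Then $K=\tilde\Theta(\epsilon^{-\max\{3,4-2\nu\}}/n)$, and*

$$B_{\rm sh}=\begin{cases}\tilde\Theta(Nn\epsilon^{-2}),&\nu\le1/2,\\[2pt]\tilde\Theta\big(N\min\{n^{1/(2\nu-1)}\epsilon^{-1},\ n\epsilon^{2\nu-3}\}\big),&\nu>1/2,\end{cases}\qquad B_{\rm part}=\tilde\Theta\big(B_{\rm sh}+N\sqrt n\,\epsilon^{-2}\big).$$

*For $n=\lfloor\epsilon^{-\kappa}\rfloor$ with $0<\kappa\le1$, the ratio $B_{\rm part}/B_{\rm sh}$ grows as a positive power of $1/\epsilon$ if and only if $\nu>1/2+\kappa/4$.*

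The next corollary concerns the accuracy targeted in [1], which is that of mini-batch SGD after $nK$ gradient evaluations.

**Corollary 2.** *Let $\nu=1$, $\epsilon^2=1/\sqrt{nK}$ and $Cn\le K\le cn^3$. Then*

$$B_{\rm sh}/n=\tilde\Theta(N),\qquad B_{\rm part}/n=\tilde\Theta(N\sqrt K).$$

In this range, smooth losses and shared data let the average node send the equivalent of polylogarithmically many gradients during the entire run. On worst-case partitioned data, every protocol needs about $\sqrt K$ times as many bits.

## 6 Conclusion

We characterized, up to logarithmic factors, the total communication needed for a given speedup in high-dimensional non-convex stochastic optimization. The cost on shared data is set by the scales at which one node cannot keep up with the gradient noise. Partitioning adds $NT\min\{\sqrt n,\varsigma/\epsilon\}$ bits.

The lower bounds are worst-case statements about gradient oracles, and their instances are not neural networks. We do not settle low dimensions or networks in which a broadcast is charged only once. We also measure total volume, and do not optimize latency or the load on the coordinating node.

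## References

[1] P. Jiang and G. Agrawal. A linear speedup analysis of distributed deep learning with sparse and quantized communication. NeurIPS, 2018.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[3] K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[4] S. U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388.

[5] E. Gorbunov, K. Burlachenko, Z. Li and P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.

[6] A. Tyurin and P. Richtárik. DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity. ICLR, 2023.

[7] G. Begunov and A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795.

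[8] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[9] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[10] H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[11] J. D. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595.

[12] T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.

[13] K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[14] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

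[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[16] X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[17] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[18] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.

[19] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[20] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

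[21] N. Nisan, S. Rudich and M. Saks. Products and help bits in decision trees. SIAM Journal on Computing, 1999.

# Supplemental Materials

## A Proofs to theorems in the paper

Two inequalities come first. We then construct the hard function and prove the theorems in order.

Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $y\in\mathbb R^P$, define

$$s_j(y)=(1-\psi(y_j))\prod_{i<j}\psi(y_i),\qquad j=1,\dots,P.$$

**Inequality 1.** *For all $y,e\in\mathbb R^P$, with $C$ independent of $P$,*

$$\sum_js_j\le1,\qquad\sum_j|Ds_j[e]|\le C\|e\|,\qquad\sum_j|D^2s_j[e,e]|\le C\|e\|^2.\tag{11}$$

*Proof.* Let $\mu_y$ be the law of independent bits $X_i$ with means $p_i=\psi(y_i)$. Then $s_j$ is the probability that the first zero occurs at position $j$. These events are disjoint, so it suffices to bound the $\ell_1$ norms of the derivatives of $\mu_y$.

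Taylor's inequality, applied to the nonnegative functions $\psi$ and $1-\psi$, gives

$$\psi'^2\le2\|\psi''\|_\infty\min\{\psi,1-\psi\}\le C\psi(1-\psi).$$

Put $S_i=e_i\psi'(y_i)(X_i-p_i)/(p_i(1-p_i))$, with $S_i=0$ when $p_i\in\{0,1\}$. The $S_i$ are independent and centered, and $\mathbb ES_i^2\le Ce_i^2$. Moreover,

$$D\mu_y[e]=\mu_y\sum_iS_i,\qquad D^2\mu_y[e,e]=\mu_y\Big(\big(\textstyle\sum_iS_i\big)^2-\sum_iS_i^2\Big)+\displaystyle\sum_ie_i^2\psi''(y_i)\frac{\partial\mu_y}{\partial p_i}.$$

Since $\|\partial\mu_y/\partial p_i\|_1=2$, both bounds follow. $\square$

The second inequality concerns a guessing game. A *key* of dimension $d$ is a uniform element of $\{\pm d^{-1/2}\}^d$. It has *copies* indexed by $\xi$. Each coordinate of each copy independently agrees with the key with probability $(1+\eta)/2$ and has the opposite sign otherwise, where $0<\eta\le1$. A player has two actions:

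- A *probe* reveals a chosen copy.
- A *guess* is a vector $e$ with $\|e\|\le2R'$. If $\langle e,\text{key}\rangle\ge1/2$, the guess *hits* and the key is revealed. Otherwise the player learns only that it missed.

The absolute constant $R'$ is chosen in Lemma 1. Set

$$\theta=1/(128R'^2),\qquad m=\lfloor2\theta/\eta^2\rfloor.$$

A key is *hit cheaply* if at most $m$ distinct copies of it have been probed at the time of its first hit.

**Inequality 2.** *Suppose a deterministic player interleaves finitely many actions on independent keys of dimension $d$, with at most $k$ guesses per key. For any fixed set of $b$ keys,*

$$\mathbb P(\text{all }b\text{ keys are hit cheaply})\le(ke^{-\theta d})^b.\tag{12}$$

*Proof.* Consider one key first. Given the key, the copies are i.i.d. We may therefore generate in advance the answers to the first $m$ distinct probes. Run the player with every guess answered by "miss", until it requests a further copy. Its guesses are then functions of those $m$ copies, and a cheap hit in the real game requires one of these guesses to hit.

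Let $\mathbb P_0$ make the copies uniform and independent of the key. By Hoeffding's inequality, each guess hits with $\mathbb P_0$-probability at most $e^{-d/(32R'^2)}=e^{-4\theta d}$. The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ has second moment $(1+\eta^2)^{dm}\le e^{2\theta d}$ under $\mathbb P_0$. By Cauchy–Schwarz, each guess hits with $\mathbb P$-probability at most $e^{-\theta d}$. This proves the case of one key.

For several keys we argue as in [21]. Define the *value* of a history of actions and answers on one key as the largest conditional probability of a cheap hit, over all continuations within the guess budget. Given the player's whole transcript, the keys with their copies remain independent, and each is conditioned only on its own answers. An action changes only one value and cannot increase its conditional expectation. The product of the $b$ values is therefore a supermartingale. It starts at no more than $(ke^{-\theta d})^b$, and it ends at 1 on the event in (12). $\square$

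**The hard function.** Let $P\ge1$ be the number of stages, and put $d=\lfloor N/3\rfloor$ and $d'=\lfloor d/P\rfloor$. Split $x$ into blocks $Z,Z'\in\mathbb R^d$, blocks $Y_1,\dots,Y_P\in\mathbb R^{d'}$, and any remaining coordinates. Take independent keys $u_j$ of dimension $d'$ and $v_j,w_j$ of dimension $d$.

Let $\pi_R(Y)=(1-\psi(\|Y\|/R))Y$. This map is the identity on the ball of radius $R$, and $\|\pi_R(Y)\|\le\min\{\|Y\|,2R\}$. Its first two derivatives are bounded uniformly in $R\ge1$. For constants $R\le R'$, define

$$y_j=\langle u_j,\pi_{R'}(Y_j)\rangle,\qquad z_j=\langle v_j,\pi_R(Z)\rangle,\qquad z_j'=\langle w_j,\pi_R(Z')\rangle.$$

Fix smooth, nonnegative, nondecreasing functions $\phi$ and $\chi$ with compactly supported derivatives. We require $\phi=0$ on $(-\infty,1/2]$, $\phi'\ge1$ on $[1,2]$, and $\chi'\ge2$ on $[-1,1]$. For vectors $p_j,q_j\in\mathbb R^d$, let

$$H(x;p,q)=\frac{\|x\|^2}2-A\sum_j\phi(y_j)-\sum_js_j(y)\Big[3\langle p_j,\pi_R(Z)\rangle+3\psi(z_j)\langle q_j,\pi_R(Z')\rangle+\psi(z_j')\chi(y_j)\Big].\tag{13}$$

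This function is affine in $(p,q)$. Write $H_0=H(\cdot\,;v,w)$.

**Lemma 1.** *There are absolute constants $R,A,R',c_0>0$ for which the following hold.*

*(a) $\|\nabla^2H_0\|\le C$ and $H_0(0)-\inf H_0\le CP$.*

*(b) If $\|p_j-\tilde p_j\|\le\beta$ and $\|q_j-\tilde q_j\|\le\beta$ for all $j$, then $H(\cdot\,;p,q)-H(\cdot\,;\tilde p,\tilde q)$, its gradient and its Hessian are bounded by $C\beta$.*

*(c) If $\|\nabla H_0(x)\|\le c_0$, then $y_j>2$ for every $j$.*

*Proof.* The blocks $Y_j$ are disjoint, so $\|Dy[e]\|\le C\|e\|$ and $\|D^2y[e,e]\|\le C\|e\|^2$. Suppose functions $b_j$ and their first two derivatives are bounded by $\beta$. By (11) and the chain and product rules, $\sum_js_j(y)b_j$ and its first two derivatives are then bounded by $C\beta$. This proves (b). It also proves (a), because $\sum_j\phi(y_j)$ is at most $CP$ and has a bounded block-diagonal Hessian.

For (c), take $c_0=1/(2+3\|\psi'\|_\infty)$ and suppose $\|\nabla H_0(x)\|\le c_0$. We first choose the constants so that all projections act as the identity near $x$. We have

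$$\nabla_{Z'}H_0=Z'-D\pi_R(Z')^\top\sum_js_j\big(3\psi(z_j)+\psi'(z_j')\chi(y_j)\big)w_j,$$

$$\nabla_ZH_0=Z-D\pi_R(Z)^\top\sum_js_j\big(3+3\psi'(z_j)z_j'\big)v_j.$$

The first identity bounds $\|Z'\|$, and hence every $|z'_j|$, by a constant independent of $R,A,R'$. The second then does the same for $\|Z\|$. Choose $R\ge1$ larger than both bounds.

With $R$ fixed, the partial derivative of the last sum in (13) with respect to any $y_i$ is bounded by a constant $C_2$. Put $A=C_2+3$. The block $\nabla_{Y_i}H_0$ now bounds $\|Y_i\|$ by a constant independent of $R'$. Choose $R'\ge R$ larger than this bound.

If some $y_i\in[1,2]$, the derivative of $H_0$ along $u_i$ is at most $2-A+C_2=-1$, which is impossible. So every $y_i$ lies outside $[1,2]$.

Suppose that $j$ is the first index with $y_j<1$. Near $x$ we have $s_j=1$, and all other selectors vanish. The derivative along $w_j$ gives

$$z_j'\ge3\psi(z_j)-c_0\ge-c_0.$$

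The derivative along $v_j$ then gives $z_j\ge3-3\|\psi'\|_\infty c_0-c_0\ge2$. Hence $\psi(z_j)=1$, so $z_j'\ge2$ and $\psi(z_j')=1$. The derivative along $u_j$ is therefore $y_j-A\phi'(y_j)-\chi'(y_j)$. This is at most $-1$, both when $y_j\le-1$ and when $|y_j|<1$. This contradiction proves (c). $\square$

For $\xi\in\{1,\dots,S\}$, let $v_j^\xi$ and $w_j^\xi$ be copies of the keys, and put

$$H_\xi=H(\cdot\,;v^\xi/\eta,\ w^\xi/\eta).$$

**Lemma 2.** *Let $P\le T$ and $N\ge CT\log(nKT)$. Consider a protocol with $K$ steps whose oracle returns $\nabla H_\xi(x)$. Suppose that, with probability at least $1/2$ over the keys, the copies and its random string, it sends at most $B$ bits and outputs a point with $y_j\ge1/2$ for all $j$. Then:*

*(i) $K\ge P$ and $nK\ge mP$.*

*(ii) If $2K\le mP$, then $B\ge cNmP^2/(K\log(nKT))$.*

*(iii) If $m\ge1$ and node $i$ can query only sample $i$, then $B\ge cNmP/\log(nKT)$.*

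*Proof.* Fix a random string for which the success probability is at least $1/2$. Treat the output as a query in step $K+1$.

*Step 1: simulating the oracle in the guessing game.* A query $(x,\xi)$ guesses $\pi_{R'}(Y_j)$ for $u_j$, $\pi_R(Z)$ for $v_j$, and $\pi_R(Z')$ for $w_j$, for every $j$. We say that it *opens* stage $j$ if it hits all of $u_1,\dots,u_{j-1}$. For each opened stage $j$, the simulation does the following:

- It probes $v_j^\xi$.
- If the query hits $v_j$, it also probes $w_j^\xi$.
- If the query hits $w_j$, it reads $u_j$ directly.

This information determines $H_\xi$ near $x$. Indeed, $s_j$ vanishes near $x$ unless stage $j$ is opened, and $\phi$ and $\psi$ vanish near every value below $1/2$. Queries in the same step do not depend on each other's answers, so we perform all guesses of a step before its other actions.

*Step 2: the whole cluster.* Let $E_1$ be the event that the following hold for every $j$:

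- $u_j$ is hit only if $w_j$ was hit in an earlier step.
- $w_j$ is hit only if more than $m$ distinct copies of it were probed in earlier steps.

To bound the failure probability, regard the cluster as one player that knows everything except one key and its copies. For $u_j$, stop this player after the guesses of the first step that hits $w_j$. Up to then, it accesses $u_j$ only through guesses. For $w_j$, it uses only guesses and probes. In both cases a violation is a cheap hit. By (12),

$$\mathbb P(E_1^c)\le2Pn(K+1)e^{-\theta d'}\le1/10.$$

*Step 3: one node.* Call the list of bits received by a node, with their senders and step numbers, its *inbox*. There are at most $(4nK)^\ell$ inboxes with at most $\ell$ bits.

Fix a node and hard-wire an inbox, defining the node's behavior arbitrarily on inconsistent histories. The node becomes a single player. Give it all keys and copies except $v_1,\dots,v_P$ and their copies. Counting only its own probes, it hits $b$ or more of these keys cheaply with probability at most

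$$\big(P(K+1)e^{-\theta d}\big)^b\le e^{-\theta db/2}.$$

Put $\ell_b=\theta db/(4\log(4nK))$. Take a union bound over nodes, over $b\ge1$, and over inboxes with at most $\ell_b$ bits. The total probability is at most $n\sum_{b\ge1}e^{-\theta db/4}\le1/10$.

In the real run, a node behaves exactly like the player with its actual inbox. So there is an event $E_2$ of probability at least $9/10$ on which every node with $b\ge1$ cheap hits receives more than $\ell_b$ bits. Let $X$ count the pairs $(i,j)$ for which node $i$ hits $v_j$ cheaply. On $E_2$,

$$\text{total number of bits}\ \ge\ \frac{\theta d\,X}{4\log(4nK)}.\tag{14}$$

*Step 4: counting.* Choose an outcome on which the protocol succeeds and both $E_1$ and $E_2$ hold. Let $t_0=1$, and let $t_j\le K+1$ be the first step in which $u_j$ is hit.

By $E_1$, more than $m$ distinct copies of $w_j$ are probed before step $t_j$. Each such probe comes from a query that opens stage $j$ and hits $v_j$. No query opens stage $j$ before step $t_{j-1}$. Hence more than $m$ queries with distinct sample indices hit $v_j$ during the steps in $[t_{j-1},t_j)$. These intervals are nonempty and disjoint, which proves (i).

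For (ii), at least $P/2$ of the intervals have length at most $2K/P\le m$. In each of them, at least $mP/(2K)$ distinct nodes hit $v_j$. Each of these nodes has probed $v_j$ at most $2K/P$ times before its first hit, so that hit is cheap. Thus $X\ge mP^2/(4K)$, and (14) gives (ii).

For (iii), distinct sample indices belong to distinct nodes. Each node sees at most one copy of $v_j$, so its first hit is cheap. Thus $X\ge mP$, and (14) gives (iii). $\square$

**Scaling.** Put $\tau=2\epsilon/c_0$. For a length $\lambda>0$, define

$$F(x;\xi)=\tau\lambda H_\xi(x/\lambda),\qquad f(x)=\frac1S\sum_\xi F(x;\xi)=\tau\lambda H(x/\lambda;\bar v,\bar w),$$

where $\bar v_j=(\eta S)^{-1}\sum_\xi v_j^\xi$, and likewise for $\bar w_j$.

Given the key, the coordinates $\Gamma$ of $\eta\sqrt{Sd}\,(\bar v_j-v_j)$ are independent, centered and 1-subgaussian. Hence $\mathbb Ee^{\Gamma^2/4}\le\sqrt2$, and Markov's inequality gives

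$$\mathbb P\big(\|\bar v_j-v_j\|^2>4/(\eta^2S)\big)\le(\sqrt2/e)^d\le e^{-d/2}.$$

Suppose $\eta^2S\ge C_3$ for a large absolute constant $C_3$. By a union bound and Lemma 1(b), there is an event $E_0$ of probability at least $9/10$ on which $H(\cdot\,;\bar v,\bar w)-H_0$ and its first two derivatives are bounded by $c_0/2$.

For suitable absolute constants $C_4\ge1\ge c_4$, choose

$$C_4\epsilon/L\le\lambda\le c_4\Delta/\epsilon,\qquad P=\lfloor c_4\Delta/(\epsilon\lambda)\rfloor\in[1,T].\tag{15}$$

The range for $\lambda$ is nonempty because $T\ge C$. On $E_0$, Lemma 1 shows that $f$ is $L$-smooth and that $f(0)-\inf f\le\Delta$. It also shows that $\|\nabla f(x)\|\le\epsilon$ forces all $y_j>2$ at $x/\lambda$. Since $\|v_j^\xi/\eta-\bar v_j\|\le2/\eta$, and likewise for $w_j$, the noise $\zeta=\nabla F-\nabla f$ satisfies, for every sample,

$$\|\zeta(x;\xi)\|\le\frac{C\epsilon}\eta,\qquad\|\zeta(x;\xi)-\zeta(x';\xi)\|\le\frac{C\epsilon}\eta\min\Big\{1,\frac{\|x-x'\|}\lambda\Big\},\qquad\|\nabla^2F(x;\xi)\|\le\frac{C\epsilon}{\eta\lambda}.\tag{16}$$

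Suppose the instance belongs to a given class whenever $E_0$ holds. A protocol that solves this class then satisfies the hypothesis of Lemma 2 after rescaling, because $\frac23\cdot\frac9{10}>\frac12$.

***Proof to Theorem 1.*** Give every node the uniform distribution on the same $S=\lceil C_3/\eta^2\rceil$ samples.

First take $\eta=1$ and $\lambda=C_4\epsilon/L$. All copies equal their keys, so there is no noise. Lemma 2(i) gives $K\ge cT$.

Now fix $r\in[\epsilon/L,\rho]$. Let $\lambda$ be the point of the range (15) nearest to $r$. Then $\lambda$ is within an absolute factor of $r$, and $P\ge cJ(r)$. Set $\eta=C_5\epsilon/\omega(r)$. There is a constant $C_6$, depending on $C_5$, such that $M(r)\ge C_6$ implies $\eta\le1$ and $m\ge cM(r)$.

Every modulus satisfies $\omega(r)\min\{1,t/r\}\le\omega(t)$ for $0<t\le\rho$, and $\omega(r)\le\sigma$. So for large $C_5$, (16) gives the bounds in (2) and (4) for every sample.

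If $M(r)\ge C_6$, Lemma 2(i) gives $nK\ge cW(r)$. Otherwise $W(r)\le C_6T$, and the same conclusion follows from $K\ge cT$. Taking the supremum over $r$ proves the first inequality in (6).

Finally, suppose $W(r)\ge CK$ with $C$ large. Since $K\ge cT\ge cJ(r)$, we have $M(r)\ge C_6$, and then $mP\ge cW(r)\ge2K$. Lemma 2(ii) gives

$$B\ge\frac{cN\,J(r)W(r)}{K\log(nKT)}.$$

Taking the supremum over such $r$ proves the second inequality. $\square$

***Proof to Theorem 2.*** The partitioned class includes instances with identical local data, so both bounds of Theorem 1 apply. It remains to prove $B\ge cNU/\log(nKT)$.

Put $a=\min\{\sqrt n,\varsigma/\epsilon,c_4T\}$. By hypothesis, $a$ exceeds a large constant. Since $\varsigma/\epsilon\le L\rho/\epsilon\le T$, we also have $aT\ge c_4U$.

Take $S=n$ and give node $i$ only sample $i$, so that $f_i=F(\cdot\,;i)$. There is no noise within a node, so (2) and (4) hold. Choose $\lambda=a\epsilon/L$, which lies in the range (15), and $\eta=C_7/a\le1$.

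For large $C_7$ we have $\eta^2S\ge C_3$. By (16), we also have $\|\nabla f_i-\nabla f\|\le a\epsilon\le\varsigma$ and $\|\nabla^2f_i\|\le L$. The instance therefore belongs to the class on $E_0$. Here $m\ge ca^2\ge1$ and $P\ge cT/a$. Lemma 2(iii) gives $B\ge cNaT/\log(nKT)$, as required. $\square$

***Proof to Theorem 3.*** *Estimation error.* Each update has length at most $5\gamma/4\le\epsilon/L$, so $\|x_t-x_{t-2^l}\|\le r_l$.

Consider an iteration of level $l$, conditioned on the past. Before rounding, $G_t$ is unbiased for $\nabla f(x_t)$ if $l=h$, and for $\nabla f(x_t)-\nabla f(x_{t-2^l})$ otherwise. Since $r_h>\rho/2$, we have $\sigma\le2\omega(r_h)$ and $\varsigma\le2Lr_h$. At every level, the variance therefore splits into two parts:

- Sampling within nodes contributes at most $4\omega(r_l)^2/(n_lm_l)$.
- Choosing the group contributes at most $4\min\{Lr_l,\varsigma\}^2/n_l$. This part is zero if $n_l=n$ or the data are shared.

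By (8), the sum is at most $\alpha_l\epsilon^2/2^{12}$.

Unrolling line 6 writes $e_t=g_t-\nabla f(x_t)$ as a sum over a deterministic set of iterations, with at most one from each level. The sampling errors are martingale differences, so their sum has second moment at most $\epsilon^2/2^{12}$. The rounding errors add at most $(h+1)\delta/2=\epsilon/64$ in norm. Hence $\mathbb E\|e_t\|\le\epsilon/32$.

*Descent.* We have $\langle\nabla f(x_t),g_t/\|g_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$, and rounding changes the update by at most $\gamma/4$. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac{3\gamma}4\|\nabla f(x_t)\|+2\gamma\|e_t\|+L\gamma^2.$$

Summing over $t$,

$$\mathbb E\|\nabla f(\hat x)\|\le\frac43\Big(\frac\Delta{\gamma I}+\frac\epsilon{16}+L\gamma\Big)\le\frac\epsilon4.$$

So $\|\nabla f(\hat x)\|>\epsilon$ has probability at most $1/4$.

*Steps.* Level $l$ occurs at most $I/2^l+1\le CJ(r_l)$ times, because $J(r_l)=T/2^l\ge1$. Each occurrence takes at most $2m_l$ steps. By (9),

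$$\frac{C_1W(r_l)}{\alpha_l^2K}\le\frac{4C_1\overline W}K\le n,$$

so $n_l\ge C_1W(r_l)/(\alpha_l^2K)$. The total number of steps is thus at most

$$2I+C\sum_l\frac{W(r_l)}{\alpha_ln_l}\le2I+\frac C{C_1}K\le K,$$

provided $C_1$, and then $C_0$, are chosen large enough.

*Bits.* Encode each integer coordinate $k$ with a prefix code of length $\mathcal O(\log(2+|k|))$. By concavity, a point $v\in(\delta/\sqrt N)\mathbb Z^N$ then takes $\mathcal O(N\log(2+\|v\|/\delta))$ bits.

The iterates lie on the grid of $Q_{\gamma/2}$ and have norm at most $CT\gamma$. Each therefore costs $\mathcal O(N\Lambda)$ bits. Next, $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}+L\|x_t\|\le C\epsilon T$, and both $\varsigma$ and $Lr_l$ are at most $\epsilon T$. The expected norm of a reply, averaged over the group, is thus at most $C(\epsilon T+\sigma)$. Since $h+1\le C\Lambda$, Jensen's inequality shows that an iteration of level $l$ costs at most $Cn_lN\Lambda$ bits in expectation.

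Put $K'=K/(4C_1(h+1)^2)$. The first term inside the ceiling in (8) is at most $W(r_l)/K'$.

On shared data, a level communicates only if $n_l\ge2$. In that case $W(r_l)>K'$ and $n_l\le2W(r_l)/K'$. Hence $J(r_l)n_l\le2V(K')$.

On partitioned data, put $a=\min\{\sqrt n,\varsigma/\epsilon\}\ge1$. Then

$$n_l\le\frac{W(r_l)}{K'}\mathbf 1\{W(r_l)\ge K'\}+C(h+1)\min\{4^l,a^2\}.$$

Since $2^{-l}\min\{4^l,a^2\}\le a$, it follows that $J(r_l)n_l\le V(K')+C(h+1)U$.

Sum over the $h+1$ levels and use that $V$ is nonincreasing. This bounds the expected number of bits by the right side of (10). After multiplying the constant by 12, the bound is exceeded with probability at most $1/12$. The total failure probability is at most $1/4+1/12=1/3$. $\square$

***Proof to Corollaries 1 and 2.*** For the power modulus,

$$W(r)\asymp\epsilon^{-3}r^{2\nu-1},\qquad J(r)W(r)\asymp\epsilon^{-4}r^{2\nu-2}.$$

Thus $W^*\asymp\epsilon^{-\max\{3,4-2\nu\}}$, and the supremum in (5) is attained at the smallest admissible $r$.

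Let $s\ge1$ and evaluate $V$ at $W^*/s$. If $\nu\le1/2$, the smallest admissible scale is $\epsilon/L$, and $V(W^*/s)=sT$. If $\nu>1/2$, it is $\max\{\epsilon/L,\rho s^{-1/(2\nu-1)}\}$, and

$$V(W^*/s)\asymp\min\{s^{1/(2\nu-1)}\epsilon^{-1},\ s\epsilon^{2\nu-3}\}.$$

In Corollary 1, both $CK$ and $K/(C\Lambda^2)$ have the form $W^*/s$ with $s\ge1$ and $s=\tilde\Theta(n)$. Also $U\asymp\sqrt n\,\epsilon^{-2}$. Theorems 1–3 give the stated orders.

Now let $n=\lfloor\epsilon^{-\kappa}\rfloor$. If $\nu\le1/2$, the shared cost already dominates $NU$. If $\nu>1/2$, there is a polynomial gap exactly when

$$\min\Big\{1+\frac\kappa{2\nu-1},\ \kappa+3-2\nu\Big\}<2+\frac\kappa2.$$

The second entry satisfies this inequality exactly when $\kappa<4\nu-2$. The first does so exactly when $\kappa<(4\nu-2)/(3-2\nu)$, which implies $\kappa<4\nu-2$. This proves the threshold.

In Corollary 2, $T\asymp\sqrt{nK}$ and $\overline W\asymp W^*\asymp(nK)^{3/4}$. The condition $K\ge Cn$ gives (9) for small $\epsilon$. The condition $K\le cn^3$ makes the set defining $V(CK)$ nonempty. Since $J(r)W(r)\asymp nK$ at every scale, both values of $V$ in the theorems are $\tilde\Theta(n)$. Finally, $U\asymp\sqrt{nK}\cdot\sqrt n=n\sqrt K$. Dividing by $n$ completes the proof. $\square$
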